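# How Much Can a Weighting Matrix Improve Sparse Estimation in an Overdetermined Linear System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Pelckmans select the nonzero parameters of a linear system by minimizing $\|\mathbf x\|_1$ subject to $\|\mathbf W(\mathbf x-\mathbf x^{ls})\|_\infty\le\lambda$, where $\mathbf x^{ls}$ is the least squares estimate and $\mathbf W=\mathbf I$. We ask what an arbitrary weighting matrix $\mathbf W$ can gain, and how the gain depends on its number of rows. Consider $n$ parameters, at most $s\le n^{1/2-\gamma}$ of them nonzero, and a sensing matrix with any singular values and generic singular vectors. We show that:

1. A square $\mathbf W$, obtained by capping roughly the $s^2\log n$ largest singular values, is optimal among all matrices with polynomially many rows, up to constants in the signal level and in the number of capped values.
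2. To do better than the level associated with capping $r$ values, $\mathbf W$ needs $\exp(\Omega(s^2\log^2(n/r)/r))$ rows. This exponent is sharp at both ends of the range of $r$.

We also determine exactly which positive semidefinite $\mathbf W$ have the ORACLE property.

## 1. Problem settings

We observe
$$\mathbf y=\mathbf A\mathbf x^0+\mathbf v,\qquad \mathbf v\sim\mathcal N(0,c\,\mathbf I_N),\quad 0<c\le1,\tag{1}$$
where $\mathbf A\in\mathbb R^{N\times n}$ is known and $N\ge n$. The vector $\mathbf x^0$ has at most $s$ nonzero entries. Its support is $\mathcal T$, and $x_{\min}$ is the smallest modulus of a nonzero entry ($x_{\min}=\infty$ if $\mathbf x^0=\mathbf 0$). Let $\mathbf x^{ls}=\mathbf A^\dagger\mathbf y$ be the Least Squares Estimate (LSE). Our subject is the Linear Program (LP)
$$\min_{\mathbf x}\|\mathbf x\|_1\quad\text{s.t.}\quad\|\mathbf W(\mathbf x-\mathbf x^{ls})\|_\infty\le\lambda .\tag{2}$$
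We say that (2) *recovers* $\mathcal T$ if every solution has support $\mathcal T$.

The matrix $\mathbf W\in\mathbb R^{m\times n}$ may have any number $m$ of rows. These lie in the row space of $\mathbf A$, which is no restriction when $\mathbf A$ has full column rank. A sensing matrix with fewer rows than columns is covered by appending zero rows.

Dai and Pelckmans (2014) study $\mathbf W=\mathbf I$. They prove an ORACLE property: almost surely, (2) recovers $\mathcal T$ for all large $N$. They note that $\mathbf W=\mathbf A^T\mathbf A$ gives the Dantzig selector (Candès and Tao, 2007), and they leave open how to find a better $\mathbf W$. We ask for the limits of the whole family: *what is the weakest signal that a program (2) with $m$ rows can recover?*

**Definition 1.** The *resolution* $\rho(\mathbf W)$ is the infimum of the numbers $\rho$ for which some $\lambda>0$ has the following property. For every $c\in(0,1]$, and every $\mathbf x^0$ with at most $s$ nonzero entries and $x_{\min}\ge\rho$, the LP (2) recovers $\mathcal T$ with probability at least $1-1/n$. We write $\rho^*(m)$ for the infimum of $\rho(\mathbf W)$ over all $\mathbf W$ with at most $m$ rows.

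Both $\mathbf W$ and $\lambda$ may depend on $\mathbf A$ and $s$ in any way.

Let $\mathbf A=\mathbf U\Sigma\mathbf V^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_n\ge0$. We call $\mathbf A$ *generic* if $\Sigma$ is fixed but arbitrary, and $\mathbf V$ is uniformly distributed on the orthogonal group. The answer is expressed through
$$\tau_r=\Big(\frac1n\sum_{k=1}^n\min(\sigma_k,\sigma_r)^2\Big)^{1/2},\tag{3}$$
the root mean square column norm of $\mathbf A$ after its singular values have been capped at $\sigma_r$. For generic $\mathbf A$, large $s\le n^{1/2-\gamma}$, and $m\ge n$ polynomial in $n$, Corollary 1 gives
$$\frac{\sqrt{\log n}}{K\tau_{r_-}}\le\rho^*(m)\le\frac{16\sqrt{\log n}}{\tau_{r_+}},\qquad r_-\asymp r_+\asymp s^2\log n,\tag{4}$$
where $K$ is an absolute constant. The lower bound is the main result, and Theorem 3 extends it to exponentially large $m$.

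The closest earlier work is that of Juditsky and Nemirovski (2011). They optimize a contrast matrix, which plays the role of $\mathbf W$, subject to a verifiable sufficient condition for small estimation error. They show that this condition forces $s=O(\sqrt{\operatorname{rank}\mathbf A})$ unless the rank is close to $n$. That is a limit on their condition. Theorem 3 is a limit on the support returned by the program itself, for every $\mathbf W$ of a given size.

Degraux et al. (2016) describe support stability for a given polyhedral loss through minimum norm dual certificates. Rauhut (2008) proves lower bounds for uniform recovery by greedy methods. Kelner et al. (2022) prove lower bounds against a preconditioner of limited size placed in the $\ell_1$ *objective*, whereas $\mathbf W$ sits in the constraint. We know of no earlier lower bound on the number of constraints in (2).

For the Lasso, support recovery is governed by the irrepresentable condition (Zhao and Yu, 2006), whose uniform version is the exact recovery condition of Tropp (2004). Sufficient conditions for the Dantzig selector to agree with the Lasso appear in Meinshausen et al. (2007), James et al. (2009) and Asif and Romberg (2010). Gai et al. (2013) give a separate, signal-dependent irrepresentable condition for the Dantzig selector. Theorem 1 shows that the Lasso's own condition is necessary once all $s$-sparse vectors must be recovered.

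**Remark 1.** The lower bounds concern the support of the solution of (2), which is what the method of Dai and Pelckmans uses. They do not apply to procedures that threshold this solution afterwards, or that reweight using the data.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbols $K,K_1,K_2$ denote large absolute constants, and $\kappa,\kappa_0,\kappa_1,\kappa_2$ small positive ones. Section 2 presents the algorithm, Section 3 contains the analysis, and Section 4 works out two examples.

## 2. Algorithm Description

Choose $r\le n$ with $\sigma_r>0$.

* *LSE:* Compute $\mathbf x^{ls}$ and the matrix
$$\mathbf W_r=\mathbf V\operatorname{diag}\big(\min(\sigma_k,\sigma_r)^2\big)\mathbf V^T.\tag{5}$$
* *LP:* Solve (2) with $\mathbf W=\mathbf W_r$ and $\lambda=4\tau_r\sqrt{\log n}$.
* *RE-LSE:* Refit by least squares on the support of the solution.

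**Remark 2.** The family (5) joins the two cases discussed by Dai and Pelckmans. The matrix $\mathbf W_1=\mathbf A^T\mathbf A$ gives the Dantzig selector, and $\mathbf W_n=\sigma_n^2\mathbf I$ gives soft-thresholding of the LSE. The analysis points to $r\asymp s^2\log n$.

**Remark 3.** Capping singular values is the Trim transform of Ćevid et al. (2020), who apply it before the Lasso to remove confounding. It is related to the preconditioner of Jia and Rohe (2015). The new point here is its optimality in the sense of (4).

## 3. Analysis of the algorithm

We first reduce support recovery to a statement about sign vectors. This settles the positive semidefinite case and gives the upper bound in (4). We then prove the lower bound.

Put $\mathbf e=\mathbf W\mathbf A^\dagger\mathbf v/\lambda$, which does not depend on $\mathbf x^0$. With $\mathbf x=\mathbf x^0-\lambda\mathbf u$, the constraint in (2) reads $\|\mathbf W\mathbf u+\mathbf e\|_\infty\le1$. For $\mathbf p\in\{-1,0,1\}^n$ with support $\mathcal T$, consider
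$$\max_{\mathbf u}\ F_{\mathbf p}(\mathbf u):=\sum_{j\in\mathcal T}p_ju_j-\sum_{j\notin\mathcal T}|u_j|\quad\text{s.t.}\quad\|\mathbf W\mathbf u+\mathbf e\|_\infty\le1,\tag{6}$$
and its dual
$$\min_{\mathbf d}\ \|\mathbf d\|_1-\mathbf d^T\mathbf e\quad\text{s.t.}\quad(\mathbf W^T\mathbf d)_{\mathcal T}=\mathbf p_{\mathcal T},\quad\|\mathbf W^T\mathbf d\|_\infty\le1.\tag{7}$$
If $\mathbf p=\operatorname{sign}(\mathbf x^0)$, then
$$\|\mathbf x^0-\lambda\mathbf u\|_1\ge\|\mathbf x^0\|_1-\lambda F_{\mathbf p}(\mathbf u),\tag{8}$$
with equality whenever $\lambda\|\mathbf u_{\mathcal T}\|_\infty<x_{\min}$.

We call $\mathbf e$ *good for* $\mathbf p$ if the columns of $\mathbf W$ indexed by $\mathcal T$ are linearly independent, (6) has a maximizer, and every maximizer vanishes outside $\mathcal T$.

**Lemma 1.** *For each $\mathbf W$ there is a number $M$ such that, whenever $\|\mathbf e\|_\infty\le1$ and $x_{\min}\ge M\lambda$, the LP (2) recovers $\mathcal T$ if and only if $\mathbf e$ is good for $\operatorname{sign}(\mathbf x^0)$.*

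**Proof.** Choose $M$ so that $\|\mathbf u\|_\infty<M$ for every $\mathbf u$ that is supported on independent columns and has $\|\mathbf W\mathbf u\|_\infty\le2$.

If $\mathbf e$ is good, every maximizer of (6) has $\|\mathbf u\|_\infty<M$ and gives equality in (8). The solutions of (2) therefore correspond exactly to these maximizers, and they have support $\mathcal T$.

Conversely, suppose that (2) recovers $\mathcal T$, and let $\mathbf x^0-\lambda\hat{\mathbf u}$ be a solution. If $\mathbf W$ had a nonzero null vector supported in $\mathcal T$, we could move the solution along it at constant cost until an entry vanished. So the columns are independent and $\|\hat{\mathbf u}\|_\infty<M$.

Hence (8) is an equality near $\hat{\mathbf u}$. So $\hat{\mathbf u}$ is a local maximizer of the concave problem (6), and therefore a global one. If another maximizer were nonzero outside $\mathcal T$, points of the connecting segment close to $\hat{\mathbf u}$ would give solutions of (2) with the wrong support. ∎

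The vector $\mathbf W^T\mathbf d$ in the next lemma is a minimum norm certificate in the sense of Degraux et al. (2016). The extra information is the sign of $\mathbf u$: a program that also recovers the sparser vectors must shrink every coefficient towards zero.

**Lemma 2.** *Suppose there are arbitrarily small vectors $\mathbf e$ that are simultaneously good for $\mathbf p$ and for every vector obtained by setting one entry of $\mathbf p$ to zero. Then there exist $\mathbf u$ and $\mathbf d$, optimal for (6) and (7) at $\mathbf e=\mathbf 0$, with*
$$\begin{gathered}p_ju_j=|u_j|\ \text{ for all } j,\qquad\|\mathbf W\mathbf u\|_\infty\le1,\qquad\|\mathbf d\|_1=\|\mathbf u\|_1,\\(\mathbf W^T\mathbf d)_{\mathcal T}=\mathbf p_{\mathcal T},\qquad\|\mathbf W^T\mathbf d\|_\infty\le1.\end{gathered}\tag{9}$$

**Proof.** Take such an $\mathbf e$ with $\varepsilon=\|\mathbf e\|_\infty\le1/2$, and a maximizer $\mathbf u(\mathbf e)$ of (6). Suppose that $p_ju_j(\mathbf e)<0$, and let $\mathbf p'$ be $\mathbf p$ with entry $j$ set to zero. We have $F_{\mathbf p'}\le F_{\mathbf p}$ everywhere, with equality at $\mathbf u(\mathbf e)$. So $\mathbf u(\mathbf e)$ also maximizes $F_{\mathbf p'}$ although $u_j(\mathbf e)\ne0$, which contradicts goodness for $\mathbf p'$.

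Thus $p_ju_j(\mathbf e)=|u_j(\mathbf e)|$ for all $j$, and the value of (6) is $t(\mathbf e)=\|\mathbf u(\mathbf e)\|_1$. The feasible set lies between $1-\varepsilon$ and $1+\varepsilon$ times the feasible set at $\mathbf e=\mathbf 0$. Hence $(1-\varepsilon)t(\mathbf 0)\le t(\mathbf e)\le(1+\varepsilon)t(\mathbf 0)$, and $t(\mathbf 0)$ is finite. Let $\mathbf u$ be a limit point of $\mathbf u(\mathbf e)$ as $\varepsilon\to0$, and obtain $\mathbf d$ from LP duality. ∎

For a symmetric positive semidefinite $\mathbf W$, the uniform irrepresentable condition requires that for some $\theta<1$,
$$\mathbf W_{\mathcal T\mathcal T}\text{ is invertible and }\|\mathbf W_{\mathcal T^c\mathcal T}\mathbf W_{\mathcal T\mathcal T}^{-1}\|_\infty\le\theta\qquad\text{whenever }1\le|\mathcal T|\le s.\tag{10}$$
Its sufficiency follows from a standard primal-dual argument, which we include with constants.

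**Lemma 3.** *Let $\mathbf W$ be positive semidefinite and satisfy (10). If*
$$\|\mathbf e\|_\infty\le\frac{1-\theta}{1+\theta}\qquad\text{and}\qquad x_{\min}>\lambda(1+\|\mathbf e\|_\infty)\|\mathbf W_{\mathcal T\mathcal T}^{-1}\|_\infty,$$
*then (2) recovers $\mathcal T$.*

**Proof.** The case $\mathcal T=\emptyset$ is immediate. Otherwise let $\mathbf p=\operatorname{sign}(\mathbf x^0)$. Define $\mathbf u$ and $\mathbf d$, both supported on $\mathcal T$, by
$$\mathbf u_{\mathcal T}=\mathbf W_{\mathcal T\mathcal T}^{-1}(\mathbf p-\mathbf e)_{\mathcal T},\qquad\mathbf d_{\mathcal T}=\mathbf W_{\mathcal T\mathcal T}^{-1}\mathbf p_{\mathcal T}.$$
Then $\mathbf W\mathbf u+\mathbf e$ equals $\mathbf p$ on $\mathcal T$. Elsewhere its modulus is at most $\theta(1+\|\mathbf e\|_\infty)+\|\mathbf e\|_\infty\le1$, so $\mathbf u$ is feasible.

For $j\in\mathcal T$ and $S=\mathcal T\setminus\{j\}$, block elimination gives
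$$d_j=\frac{p_j-\mathbf W_{jS}\mathbf W_{SS}^{-1}\mathbf p_S}{W_{jj}-\mathbf W_{jS}\mathbf W_{SS}^{-1}\mathbf W_{Sj}}.$$
The denominator is positive, so $\operatorname{sign}(\mathbf d)=\mathbf p$ by (10).

Every feasible $\mathbf u'$ satisfies $F_{\mathbf p}(\mathbf u')\le\mathbf d^T\mathbf W\mathbf u'\le\|\mathbf d\|_1-\mathbf d^T\mathbf e$. Equality holds throughout exactly when $\mathbf u'$ vanishes outside $\mathcal T$ and $(\mathbf W\mathbf u'+\mathbf e)_{\mathcal T}=\mathbf p_{\mathcal T}$, that is, when $\mathbf u'=\mathbf u$. Since $\lambda\|\mathbf u\|_\infty<x_{\min}$, (8) shows that $\mathbf x^0-\lambda\mathbf u$ is the only solution of (2). Its support is $\mathcal T$. ∎

In the asymptotic setting of Dai and Pelckmans, $n$ is fixed, all singular values are of order $\sqrt N$, and $\lambda^2=2n/N^{1-\epsilon}$ with $0<\epsilon<1$. Then $\lambda\to0$. For a fixed $\mathbf W$, Gaussian tail bounds and the Borel–Cantelli lemma give $\mathbf e\to\mathbf 0$ almost surely. We say that $\mathbf W$ has the *ORACLE property of order $s$* if, for every $\mathbf x^0$ with at most $s$ nonzero entries, almost surely (2) recovers $\mathcal T$ for all large $N$.

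**Theorem 1.** *A positive semidefinite $\mathbf W$ has the ORACLE property of order $s$ if and only if (10) holds for some $\theta<1$.*

**Proof.** Sufficiency is Lemma 3. For necessity, Lemma 1 gives a sequence $\mathbf e_N\to\mathbf 0$ that is eventually good for all of the finitely many sign vectors with at most $s$ nonzero entries. Fix such a $\mathbf p$. Take $\mathbf u$ from Lemma 2, and let $\mathbf d$ be *any* minimizer of (7) at $\mathbf e=\mathbf 0$. With $t=\|\mathbf u\|_1=\|\mathbf d\|_1$, we have
$$\mathbf u^T\mathbf W\mathbf u\le t,\qquad\mathbf d^T\mathbf W\mathbf d\le t,\qquad\mathbf u^T\mathbf W\mathbf d=\mathbf u^T\mathbf p=t.$$
So $(\mathbf u-\mathbf d)^T\mathbf W(\mathbf u-\mathbf d)\le0$, which forces $\mathbf W\mathbf d=\mathbf W\mathbf u$.

In particular $\mathbf W_{\mathcal T\mathcal T}\mathbf u_{\mathcal T}=\mathbf p_{\mathcal T}$. Every sign vector on $\mathcal T$ is thus in the range of $\mathbf W_{\mathcal T\mathcal T}$, so this matrix is invertible. It follows that
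$$(\mathbf W\mathbf d)_{\mathcal T^c}=\mathbf W_{\mathcal T^c\mathcal T}\mathbf W_{\mathcal T\mathcal T}^{-1}\mathbf p_{\mathcal T}.$$

It remains to find one minimizer $\mathbf d$ with $\|(\mathbf W\mathbf d)_{\mathcal T^c}\|_\infty<1$. Since $\mathbf e_N$ is good, strict complementarity (Goldman and Tucker, 1956) gives such a minimizer of (7) at $\mathbf e_N$.

By the error bound of Hoffman (1952), there is $\eta>0$ such that every feasible point of (7) satisfies $\|\mathbf d\|_1\ge t+\eta\operatorname{dist}(\mathbf d,D^*)$, where $D^*$ is the set of minimizers at $\mathbf e=\mathbf 0$. When $\|\mathbf e_N\|<\eta$, projecting a feasible point outside $D^*$ onto $D^*$ strictly lowers the objective at $\mathbf e_N$. So the minimizer just found lies in $D^*$. Maximizing over $\mathbf p$ gives (10). ∎

We now turn to generic sensing matrices. The two random matrix estimates, Lemmas 4 and 6, are proved in Appendix A.

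**Lemma 4.** *Let $\mathbf A$ be generic, $n\ge2$, and $Ks^2\log n\le r\le n$. With probability at least $1-1/n$, the diagonal entries of $\mathbf W_r$ lie in $[\tau_r^2/2,\,2\tau_r^2]$, and all other entries have modulus at most $\tau_r^2/(20s)$.*

**Theorem 2.** *Under the assumptions of Lemma 4, and with $\sigma_r>0$, with probability at least $1-1/n$ over $\mathbf V$,*
$$\rho(\mathbf W_r)\le\frac{16\sqrt{\log n}}{\tau_r}.$$
*This level is attained with the $\lambda$ of Section 2.*

**Proof.** Work on the event of Lemma 4 and write $\mathbf W=\mathbf W_r$. Diagonal dominance gives
$$\|\mathbf W_{\mathcal T\mathcal T}^{-1}\|_\infty\le\Big(\frac{\tau_r^2}2-\frac{\tau_r^2}{20}\Big)^{-1}=\frac{20}{9\tau_r^2},$$
so (10) holds with $\theta=1/9$.

The covariance of $\lambda\mathbf e$ is $c\,\mathbf W(\mathbf A^T\mathbf A)^\dagger\mathbf W\preceq\mathbf W$. Each entry of $\lambda\mathbf e$ therefore has variance at most $2\tau_r^2$, and
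$$\mathbb P(\|\mathbf e\|_\infty>3/4)\le n\exp(-\tfrac94\log n)\le1/n.$$
Lemma 3 applies, because $\frac34\le\frac{1-\theta}{1+\theta}$ and $4\cdot\frac74\cdot\frac{20}9<16$. ∎

From here on $\mathbf W$ is arbitrary. Let $\mathbf w_i$ and $\mathbf h_i$ be the rows of $\mathbf W$ and of $\mathbf W\mathbf A^\dagger$, so that $\mathbf w_i=\mathbf A^T\mathbf h_i$. Put $h=\max_i\|\mathbf h_i\|$.

**Lemma 5.** *Let $n\ge8$, $1\le s\le n-2$ and $\rho(\mathbf W)<\infty$. Then (9) has a solution for every $\mathbf p$ with at most $s$ nonzero entries, and*
$$\rho(\mathbf W)\ge\frac{h\sqrt{\log n}}{\max_{i,j}|W_{ij}|}.\tag{11}$$

**Proof.** Let $\lambda$ and $\rho$ be as in Definition 1. Lemma 2 involves at most $s+1$ sign vectors. Take large multiples of them as parameter vectors. For each $c$, all of their supports are recovered with probability at least $1-(s+1)/n>0$. Since $\mathbf e\to\mathbf 0$ in probability as $c\to0$, Lemmas 1 and 2 give (9).

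Next take $\mathbf x^0=\mathbf 0$ and $c=1$. Recovery requires $|\mathbf h_i^T\mathbf v|\le\lambda$ for all $i$. For $n\ge8$, a standard normal variable exceeds $\sqrt{\log n}$ in modulus with probability greater than $1/n$. Hence $\lambda\ge h\sqrt{\log n}$.

Finally let $\mathbf x^0$ have a single nonzero entry, equal to $\rho$. If $\rho\max_{i,j}|W_{ij}|<\lambda$, then $\mathbf 0$ solves (2) with probability tending to one as $c\to0$. So $\rho\max_{i,j}|W_{ij}|\ge\lambda$. ∎

The idea of the lower bound is to draw a support at random from the coordinates on which the largest row of $\mathbf W$ is large. By (9), the certificate of this support is a combination of rows with small total weight. When there are few rows, none of them fits the random support much better than it fits the population from which the support was drawn. The certificate must then be large outside the support, which is a contradiction. The sampling step is in the spirit of Maurey's empirical method (Pisier, 1981).

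Assume from now on that
$$s\ge16,\qquad r\le n/K,\qquad s\ell\le r,\qquad\text{where }\ell=\log(n/r).\tag{12}$$
Set
$$a=\sqrt\ell/10,\qquad k=\lceil r/\ell\rceil\le r,\qquad\delta=1/56.$$
Thus $r=ne^{-100a^2}$. Taking $K$ large makes $a$ exceed any prescribed absolute constant, and we use this without further comment. Let $Q$ denote the standard normal upper tail function.

Generate $\mathbf V$ by Gram–Schmidt orthonormalization of an $n\times n$ standard Gaussian matrix. Let $\mathbf G\in\mathbb R^{n\times r}$ consist of the first $r$ columns of that Gaussian matrix, and call its rows $\mathbf g_j$. Let $\mathbf B$ be $\mathbf A$ with $\sigma_1,\dots,\sigma_r$ replaced by zero. The columns of $\mathbf G$ span the same space as the first $r$ columns of $\mathbf V$, so each row of $\mathbf W$ decomposes as
$$\mathbf w_i=\mathbf G\boldsymbol\zeta_i+\mathbf B^T\mathbf h_i,\qquad\boldsymbol\zeta_i\in\mathbb R^r.\tag{13}$$

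**Lemma 6.** *There is an absolute constant $K_1\ge1$ such that, with probability at least $1-e^{-r}$, the following hold.*

*(a) For every closed halfspace in $\mathbb R^r$, the fraction of the points $\mathbf g_j$ in it differs from its standard Gaussian measure by at most $K_1\sqrt{r/n}=K_1e^{-50a^2}$.*

*(b) For every index set $S$ with $|S|\le k$ and all vectors $\boldsymbol\zeta$ and $\mathbf h'$,*
$$\|(\mathbf G\boldsymbol\zeta)_S\|\le K_1\sqrt r\,\|\boldsymbol\zeta\|,\qquad\|(\mathbf B^T\mathbf h')_S\|\le K_1\tau_r\|\mathbf h'\|.$$

**Lemma 7.** *Assume the conclusions of Lemma 6, and suppose that*
$$\max_i\|\boldsymbol\zeta_i\|=\|\boldsymbol\zeta_1\|=1,\qquad\tau_rh\le\frac{\delta\sqrt r}{10K_1},\qquad\log(2m)\le\frac{\kappa s^2\ell^2}r.\tag{14}$$
*Then there is a set $\mathcal T$ with $1\le|\mathcal T|\le s$ such that $W_{1j}\ge a/2$ for all $j\in\mathcal T$, and*
$$\Big|\frac1{|\mathcal T|}\sum_{j\in\mathcal T}W_{ij}-a\,\boldsymbol\zeta_i^T\boldsymbol\zeta_1\Big|\le\frac a4\qquad(i=1,\dots,m).\tag{15}$$

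**Proof.** *Step 1: the population.* We have $K_1\tau_rh/\sqrt k\le\delta a$. So Lemma 6(b) shows that, for every $t>0$,
$$\|\mathbf h'\|\le th\ \Longrightarrow\ \text{fewer than $k$ entries of $\mathbf B^T\mathbf h'$ exceed $t\delta a$ in modulus.}\tag{16}$$
Define
$$J=\{j:\ \mathbf g_j^T\boldsymbol\zeta_1\ge a,\ \ |(\mathbf B^T\mathbf h_1)_j|\le\delta a\}.$$
On $J$ we have $W_{1j}\ge a/2$. By Lemma 6(a) and (16),
$$|J|\ge nQ(a)-K_1ne^{-50a^2}-r\ge\tfrac12nQ(a)\ge ne^{-a^2}.$$

*Step 2: one row on the population.* Fix a row $i$ and a sign $\pm$. For $j\in J$ put
$$\xi_j=\pm(W_{ij}-a\,\boldsymbol\zeta_i^T\boldsymbol\zeta_1)=\pm(\mathbf g_j-a\boldsymbol\zeta_1)^T\boldsymbol\zeta_i\pm(\mathbf B^T\mathbf h_i)_j,$$
and let $D=\{j\in J:\xi_j>2\delta a\}$. With fewer than $k$ exceptions, $j\in D$ implies that $\mathbf g_j$ lies in the closed convex set
$$\{\mathbf g:\ \mathbf g^T\boldsymbol\zeta_1\ge a,\ \ \pm(\mathbf g-a\boldsymbol\zeta_1)^T\boldsymbol\zeta_i\ge\delta a\}.$$
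Every point of this set satisfies $\|\mathbf g\|^2\ge a^2+\|\mathbf g-a\boldsymbol\zeta_1\|^2\ge(1+\delta^2)a^2$. By convexity, the set lies in a halfspace of Gaussian measure $Q(a\sqrt{1+\delta^2})$. This is at most $e^{-\delta^2a^2/2}Q(a)$, because $e^{x^2/2}Q(x)$ is decreasing. Lemma 6(a) now gives
$$|D|\le ne^{-\delta^2a^2/2}Q(a)+K_1ne^{-50a^2}+r\le4e^{-\delta^2a^2/2}|J|.\tag{17}$$

Let $S$ index the $k$ entries of $\mathbf w_i$ that are largest in modulus. Put $f_j=|W_{ij}|$ on $S$ and $f_j=0$ elsewhere. Lemma 6(b) and (14) give $\|\mathbf f\|\le2K_1\sqrt r$. Outside $S$, therefore, $|W_{ij}|\le2K_1\sqrt{r/k}\le20K_1a$. With $K_2=20K_1+1$ we obtain
$$\xi_j\le2\delta a+K_2a\,\mathbf 1\{j\in D\}+f_j\qquad(j\in J).\tag{18}$$

*Step 3: sampling.* Put each $j\in J$ into $\mathcal T$ independently with probability $q=s/(2|J|)$. Then $q\le r/|J|\le e^{-99a^2}$, so $\Lambda:=\log(1/q)\ge\ell/2$. By Chebyshev's inequality and $s\ge16$,
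$$\mathbb P(s/4\le|\mathcal T|\le s)\ge1/2.\tag{19}$$

For the second term of (18), let $k_1=\lceil\delta s/K_2\rceil$. By (17),
$$\mathbb P\big(K_2a|\mathcal T\cap D|\ge\delta sa\big)\le\Big(\frac{eq|D|}{k_1}\Big)^{k_1}\le e^{-\delta^2a^2k_1/4}\le e^{-\kappa_1s\ell}.\tag{20}$$

For the third term we use a crude form of an inequality of Kearns and Saul (1998):
$$\log(1-q+qe^t)\le qt+2t^2/\Lambda\qquad(t\ge0).$$
Indeed, for $t\le\Lambda/2$ the left side is at most $qt+qt^2e^t/2\le qt+t^2/\Lambda$. For $t>\Lambda/2$ it is at most $t\le2t^2/\Lambda$.

The mean of $\sum_{j\in\mathcal T}f_j$ is at most $q\sqrt k\,\|\mathbf f\|\le K_1sr/|J|\le\delta sa$. Chernoff's bound therefore gives
$$\mathbb P\Big(\sum_{j\in\mathcal T}f_j\ge2\delta sa\Big)\le\exp\Big(-\frac{\delta^2s^2a^2\Lambda}{32K_1^2r}\Big)\le e^{-\kappa_2s^2\ell^2/r}.\tag{21}$$

By (12), $s\ell\ge s^2\ell^2/r$. For $\kappa$ small enough, the probabilities (20) and (21), summed over all $2m$ signed rows, are thus less than $1/2$. In view of (19), some $\mathcal T$ with $s/4\le|\mathcal T|\le s$ avoids all these events. For this set and every signed row, (18) yields
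$$\sum_{j\in\mathcal T}\xi_j\le2\delta a|\mathcal T|+3\delta sa\le14\delta a|\mathcal T|=\frac a4|\mathcal T|.\qquad∎$$

**Theorem 3.** *There are absolute constants $K,\kappa>0$ with the following property. Let $\mathbf A$ be generic, and let $s$ and $r$ satisfy (12). With probability at least $1-e^{-r}$ over $\mathbf V$, every $\mathbf W$ whose number of rows satisfies*
$$\log(2m)\le\kappa\,\frac{s^2\log^2(n/r)}r\tag{22}$$
*has*
$$\rho(\mathbf W)\ge\frac{\sqrt{\log n}}{K\tau_r}.$$
*If $\operatorname{rank}\mathbf A<r$, this means that $\rho(\mathbf W)=\infty$.*

**Proof.** Work on the event of Lemma 6. Let $\mathbf W$ satisfy (22) and $\rho(\mathbf W)<\infty$. Put $R=\max_i\|\boldsymbol\zeta_i\|$. We claim that
$$\sqrt r\,R\le(10K_1/\delta)\,\tau_rh.\tag{23}$$

Suppose not. Then $R>0$. Rescaling $\mathbf W$ and reordering its rows do not change its resolution, so we may assume (14). Take $\mathcal T$ from Lemma 7, let $\mathbf p$ be its indicator vector, and take $\mathbf u$ and $\mathbf d$ from Lemma 5. Since $\mathbf u$ is nonnegative and supported on $\mathcal T$,
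$$1\ge\mathbf w_1^T\mathbf u\ge\frac a2\|\mathbf u\|_1=\frac a2\|\mathbf d\|_1.$$

Consider the certificate
$$\mathbf z=\mathbf W^T\mathbf d=\mathbf G\boldsymbol\zeta+\mathbf B^T\mathbf h',\qquad\boldsymbol\zeta=\sum_id_i\boldsymbol\zeta_i,\quad\mathbf h'=\sum_id_i\mathbf h_i.$$
It equals $1$ on $\mathcal T$. Averaging over $\mathcal T$ and using (15),
$$1\le a\,\boldsymbol\zeta^T\boldsymbol\zeta_1+\frac a4\|\mathbf d\|_1\le a\|\boldsymbol\zeta\|+\frac12 .$$
Hence $\|\boldsymbol\zeta\|\ge1/(2a)$.

By Lemma 6(a), the number of $j$ with $\mathbf g_j^T\boldsymbol\zeta\ge4a\|\boldsymbol\zeta\|$ is at least $nQ(4a)-K_1ne^{-50a^2}$, which exceeds $r\ge k$. Since $\|\mathbf h'\|\le2h/a$, (16) shows that one of these $j$ also has $|(\mathbf B^T\mathbf h')_j|\le2\delta$. For that index $z_j\ge2-2\delta>1$, which contradicts (9). This proves (23).

Now (13), (23) and Lemma 6(b) with $|S|=1$ give
$$\max_{i,j}|W_{ij}|\le K_1\sqrt r\,R+K_1\tau_rh\le K\tau_rh.$$
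Condition (9) excludes $\mathbf W=\mathbf 0$, so $\tau_r>0$. The theorem follows from (11). ∎

**Corollary 1.** *Fix $0<\gamma<1/2$ and $b\ge1$. There are $s_0$ and $\kappa'>0$, depending only on $\gamma$ and $b$, with the following property. Let $\mathbf A$ be generic, $s_0\le s\le n^{1/2-\gamma}$ and $n\le m\le n^b$. Then (4) holds with probability at least $1-2/n$, where*
$$r_-=\lfloor\kappa's^2\log n\rfloor,\qquad r_+=\lceil Ks^2\log n\rceil,$$
*and $1/0$ is read as $\infty$.*

**Proof.** Take $\kappa'=\kappa\gamma^2/(2b)$. For $s_0$ large, $n$ is also large, and
$$s\log n\le r_-\le r_+\le n^{1-\gamma}\le n/K.$$
So (12) holds for $r=r_-$, and $\log(n/r_-)\ge\gamma\log n$. The right side of (22) is then at least $2b\log n\ge\log(2m)$. Apply Theorems 2 and 3. ∎

## 4. Illustrative Examples

Both examples are analytical, and $\mathbf V$ is generic. For comparison, the identity weighting satisfies, when $\sigma_n>0$,
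$$\sqrt{\log n}\,\Big(\frac1n\sum_k\sigma_k^{-2}\Big)^{1/2}\le\rho(\mathbf I)\le\frac{4\sqrt{\log n}}{\sigma_n}.\tag{24}$$
The lower bound follows from (11). The upper bound follows from Lemma 3 with $\theta=0$ and $\lambda=2\sqrt{\log n}/\sigma_n$.

### 4.1 Example 1: decaying singular values

Let $\sigma_k=\sigma_1k^{-\beta}$ with $\beta>1/2$. Then $\tau_r^2\asymp\sigma_1^2r^{1-2\beta}/n$, so the two sides of (4) agree up to a constant factor. In the range of Corollary 1, (24) gives
$$\frac{\rho^*(m)}{\rho(\mathbf I)}\asymp\Big(\frac{s^2\log n}n\Big)^{\beta-1/2},$$
with constants depending only on $\beta$, $\gamma$ and $b$. Weighting thus improves on soft-thresholding by a power of $n$. The square matrix (5) already achieves the full order of this improvement.

### 4.2 Example 2: a strongly excited subspace

Let $\sigma_1=\dots=\sigma_{r-1}=L\ge1$ and $\sigma_r=\dots=\sigma_n=1$, with $s$ and $r$ satisfying (12). Then $\tau_r=1$. By Theorem 3 and (24), $\mathbf W=\mathbf I$ is optimal up to an absolute constant among all matrices satisfying (22), however large $L$ is.

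With enough rows, the strongly excited subspace can be used. We prove the following in Appendix B.

**Proposition 1.** *Let $E\subset\mathbb R^n$ be a subspace and $0\le\theta<1$. Suppose that for each nonzero sign vector $\mathbf p$ with at most $s$ nonzero entries, some $\mathbf z_{\mathbf p}\in E$ equals $\mathbf p$ on its support and has modulus at most $\theta$ elsewhere. Then there is a $\mathbf W$ with at most $(2en/s)^s$ rows, all in $E$, such that every sufficiently small $\mathbf e$ is good for all sign vectors with at most $s$ nonzero entries.*

A uniformly random subspace of dimension at least $Ks\log(en/s)$ contains such vectors $\mathbf z_{\mathbf p}$ with high probability (Candès and Tao, 2005; Foucart and Rauhut, 2013, Chapters 4 and 9). Take $r=1+\lceil Ks\log(en/s)\rceil$ with $n/s$ large, and let $E$ be the span of the first $r-1$ columns of $\mathbf V$.

For the resulting $\mathbf W$, the vector $\mathbf W\mathbf A^\dagger\mathbf v$ has covariance $c\,\mathbf W\mathbf W^T/L^2$. Choosing $\lambda$ proportional to $1/L$ in Lemma 1 gives $\rho(\mathbf W)=O(1/L)$. On the other hand, the right side of (22) is now of order $s\log(n/s)$. The least number of rows for which the resolution tends to zero as $L\to\infty$ therefore satisfies
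$$\log m\asymp s\log(n/s).$$
So the exponent in (22) is sharp at $r\asymp s\log(n/s)$. In the range of Corollary 1 it is also sharp at $r\asymp s^2\log n$, where Theorem 2 applied to $\mathbf W_{r-1}$ succeeds with $m=n$.

Replacing the unit singular values by zero gives the underdetermined case, since the row space of a standard Gaussian matrix is uniformly distributed. With order $s\log(n/s)$ Gaussian measurements, which suffice for noiseless $\ell_1$ recovery, the smallest program (2) of finite resolution has $\exp(\Theta(s\log(n/s)))$ constraints.

## 5. Conclusion

The gain from a weighting matrix is limited by its number of rows. For generic sensing matrices, a square matrix with about $s^2\log n$ capped singular values is optimal, in the sense of (4), among all weightings of polynomial size. Using a strongly excited subspace of dimension about $s\log(n/s)$ takes exponentially many rows. For positive semidefinite weightings, the ORACLE property is equivalent to the Lasso's uniform irrepresentable condition.

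Three questions are not settled here. We do not know whether the exponent in (22) is sharp between the two endpoints treated in Section 4.2. For $s$ above $\sqrt{n/\log n}$, Theorem 3 still applies but we have no matching upper bound for general singular values. Finally, the lower bound uses generic singular vectors, so structured designs such as sampled sinusoids need a different argument.

## Appendix A. Proofs of Lemmas 4 and 6

We use three standard facts (Vershynin, 2018, Chapters 5, 7 and 8).

* **(F1)** If $\mathbf x$ is uniform on the unit sphere of $\mathbb R^n$ and $\mathbf D$ is a fixed matrix, then
$$\mathbb P\Big(\Big|\|\mathbf D\mathbf x\|-\frac{\|\mathbf D\|_F}{\sqrt n}\Big|>\frac{t\|\mathbf D\|}{\sqrt n}\Big)\le2e^{-\kappa_0t^2}.$$
* **(F2)** The norm of a $k\times r$ standard Gaussian matrix exceeds $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$.
* **(F3)** For $n$ i.i.d. points and a class of sets of Vapnik–Chervonenkis dimension $d\ge1$, the largest difference between empirical and true measure has expectation $O(\sqrt{d/n})$. By the bounded differences inequality, it exceeds its expectation by $t$ with probability at most $e^{-2nt^2}$.

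Note also that (3) implies $\sigma_r/\sqrt n\le\tau_r/\sqrt r$.

**Proof of Lemma 4.** Let $\mathbf D=\operatorname{diag}(\min(\sigma_k,\sigma_r))$, and let $\boldsymbol\nu_j$ be the rows of $\mathbf V$. Then $(\mathbf W_r)_{jj'}=\boldsymbol\nu_j^T\mathbf D^2\boldsymbol\nu_{j'}$. Choose $t=O(\sqrt{\log n})$ with $2e^{-\kappa_0t^2}\le n^{-3}$.

By (F1), $\|\mathbf D\boldsymbol\nu_j\|$ is within $t\tau_r/\sqrt r$ of $\tau_r$. For $K$ large, this gives the bounds on the diagonal.

Given $\boldsymbol\nu_j$, any other row is uniform on the unit sphere of $\boldsymbol\nu_j^\perp$. Applying (F1) in that space to a matrix with one row gives
$$|(\mathbf W_r)_{jj'}|\le\frac{(1+t)\|\mathbf D^2\boldsymbol\nu_j\|}{\sqrt{n-1}}\le\frac{(1+t)\sqrt2\,\sigma_r\tau_r}{\sqrt{n-1}}\le\frac{2(1+t)\tau_r^2}{\sqrt r}\le\frac{\tau_r^2}{20s}.$$
We have used $n^2$ events, each failing with probability at most $n^{-3}$. ∎

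**Proof of Lemma 6.** Halfspaces in $\mathbb R^r$ have Vapnik–Chervonenkis dimension $r+1$. So (a) follows from (F3) with $t=\sqrt{r/n}$, except with probability $e^{-2r}$.

For (b) it is enough to take $|S|=k$. Since $r/\ell\le k\le2r/\ell$, we have $\log(en/k)\le3\ell$. There are therefore at most $(en/k)^k\le e^{6r}$ such sets. The bound for $\mathbf G$ follows from (F2) with $t=4\sqrt r$, except with probability $e^{-2r}$.

For a fixed unit vector $\mathbf x$, the vector $\mathbf V^T\mathbf x$ is uniform on the sphere. By (F1), $\|\mathbf B\mathbf x\|\le\tau_r(1+t/\sqrt r)$, except with probability $2e^{-\kappa_0t^2}$. For each $S$, take a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^k\le e^{2r}$ points. The norm of $\mathbf B$ restricted to the columns $S$ is at most twice the maximum over this net. Taking $t$ to be a large multiple of $\sqrt r$ proves the bound for $\mathbf B$, except with probability $e^{-2r}$.

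Finally, $3e^{-2r}\le e^{-r}$. ∎

## Appendix B. Proof of Proposition 1

We may assume that $\mathbf z_{-\mathbf p}=-\mathbf z_{\mathbf p}$. Write $|\mathbf p|$ for the number of nonzero entries of $\mathbf p$, and set $t_k=1+k(1-\theta)/s^2$. For one member of each pair $\pm\mathbf p$, give $\mathbf W$ the row $\mathbf z_{\mathbf p}/t_{|\mathbf p|}$. This makes at most $(2en/s)^s$ rows.

Any $s$ columns of $\mathbf W$ are independent, because the rows restricted to them include a nonzero multiple of every sign vector. Any $\mathbf e$ with $\|\mathbf e\|_\infty\le1$ is good for $\mathbf p=\mathbf 0$.

Now let $|\mathbf p|=k\ge1$ and $\mathbf u=t_k\mathbf p/k$. Changing the sign of a row if necessary, the row of $\mathbf p$ takes the value $1$ at $\mathbf u$. Every other row, belonging to some $\mathbf p'\ne\pm\mathbf p$, takes a value of modulus less than $1$:

* If $|\mathbf p'|>k$, the modulus is at most $t_k/t_{|\mathbf p'|}<1$.
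* If $|\mathbf p'|\le k$, then $|\mathbf z_{\mathbf p'}^T\mathbf p|\le k-(1-\theta)$. The modulus is at most $\big(1-\frac{1-\theta}s\big)\big(1+\frac{1-\theta}s\big)<1$.

Let $e_{\mathbf p}$ be the entry of $\mathbf e$ in the row of $\mathbf p$. For small $\mathbf e$, the point $(1-e_{\mathbf p})\mathbf u$ is therefore feasible in (6), with value $t_k(1-e_{\mathbf p})$. Every feasible $\mathbf u'$ satisfies
$$F_{\mathbf p}(\mathbf u')\le\mathbf z_{\mathbf p}^T\mathbf u'-(1-\theta)\|\mathbf u'_{\mathcal T^c}\|_1\le t_k(1-e_{\mathbf p})-(1-\theta)\|\mathbf u'_{\mathcal T^c}\|_1.$$
So maximizers exist, and all of them vanish outside $\mathcal T$. ∎

## References

Asif, M. S. and Romberg, J. (2010). On the LASSO and Dantzig selector equivalence. *Conference on Information Sciences and Systems*.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory* 51.

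Candès, E. J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research* 21.

Dai, L. and Pelckmans, K. (2014). Sparse estimation from noisy observations of an overdetermined linear system. arXiv:1402.2864.

Degraux, K., Peyré, G., Fadili, J. and Jacques, L. (2016). Sparse support recovery with non-smooth loss functions. *Advances in Neural Information Processing Systems*. arXiv:1611.01030.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gai, Y., Zhu, L. and Lin, L. (2013). Model selection consistency of Dantzig selector. *Statistica Sinica* 23.

Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press.

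Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

James, G. M., Radchenko, P. and Lv, J. (2009). DASSO: connections between the Dantzig selector and lasso. *Journal of the Royal Statistical Society B* 71.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electronic Journal of Statistics* 9.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. *IEEE Transactions on Information Theory* 57. arXiv:1008.3651.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *Uncertainty in Artificial Intelligence*.

Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

Meinshausen, N., Rocha, G. and Yu, B. (2007). Discussion: a tale of three cousins: Lasso, L2Boosting and Dantzig. *Annals of Statistics* 35.

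Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rauhut, H. (2008). On the impossibility of uniform sparse reconstruction using greedy methods. *Sampling Theory in Signal and Image Processing* 7.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* 50.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7.
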